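# Partial least squares for function-on-function regression with unknown dependence between subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial least squares can be inconsistent when subjects are dependent, and existing corrections rely on a model for the dependence. We show that functional data can take the place of such a model. Suppose that the $n$ predictor curves are jointly Gaussian, with covariance within a constant factor of $V\otimes\Gamma$, where the between-subject matrix $V$ is unknown and otherwise arbitrary. Suppose also that the errors are no more dependent than $V$, and that each predictor supplies $m$ nearly uncorrelated known contrasts, such as increments. A weighted Krylov subspace estimator then satisfies the usual bias–variance bound, with $n$ replaced by an effective sample size $N_m(V)\ge\min(n,m)$ computed from the clipped spectrum of $V$. For predictors recorded by $M$ basis coefficients, with polynomially decaying covariance and a Sobolev slope, we prove a matching minimax lower bound. It holds for every class of matrices $V$ closed under rotation and eigenvalue clipping, provided that $M$ is at least the optimal cut-off. The effective sample size is $\min(n,M)$ under unrestricted dependence, and of order $\min(n,M^2/r)$ under $r\le M$ latent factors. The weights are data-driven, while the optimal stopping level depends on the class.

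## 1 Introduction

Pairs of curves are often collected on subjects that are not independent. Here are two instances.

- **Tract profiles.** The diffusion tensor imaging data in the R package `refund` pair two anisotropy profiles per scan. Many scans are repeated visits of the same patients.
- **Monitoring records.** Curves from neighbouring stations or successive days share trends and shocks. These need not be stationary or fade with distance.

In both cases one may wish to estimate the slope $\beta^*\in L_2(\mathbb I_X\times\mathbb I_Y)$ of the function-on-function regression (FoFR)
$$
Y_i(t)=\int_{\mathbb I_X}X_i(s)\beta^*(s,t)\,\mathrm ds+\varepsilon_i(t),\qquad 1\le i\le n. \tag{1}
$$
We take all means to be zero; see Remark 2. Write $\|\cdot\|_2$ for the $L_2$, Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. Operators on $L_2(\mathbb I_X)$ act on kernels through the first argument.

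Dependence is described by an unknown positive definite $n\times n$ matrix $V$. For an unknown trace-class operator $\Gamma$ and constants $c_1\in(0,1]$ and $\sigma>0$, we assume that the predictors are jointly Gaussian and that
$$
c_1\,V\otimes\Gamma\ \preceq\ \operatorname{cov}(X_1,\dots,X_n)\ \preceq\ V\otimes\Gamma, \tag{2}
$$
$$
\mathrm E\Big\{\big\|\textstyle\sum_i a_i\varepsilon_i\big\|_2^2\ \Big|\ X_1,\dots,X_n\Big\}\le\sigma^2a^\top Va\quad\text{for all }a\in\mathbb R^n. \tag{3}
$$
We impose no stationarity, mixing, sparsity or bound on the condition number of $V$. Condition (2) covers separable covariances. It also covers nonseparable sums $\sum_lV_l\otimes\Gamma_l$ with $c_1\Gamma\preceq\Gamma_l\preceq\Gamma$, such as cluster effects and individual effects of equal roughness.

For independent subjects, optimal rates in FoFR are given by Imaizumi and Kato (2018) and Sun et al. (2018). Zhou (2020) extended the partial least squares (PLS) method of Delaigle and Hall (2012) to FoFR through Krylov subspaces, under the name fAPLS. Rates for scalar-response PLS appear in Babii et al. (2024). Results for dependent curves assume weak dependence or a specified structure; see Paul and Peng (2011), Hörmann and Kidziński (2015) and Mas and Roche (2026).

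The closest work is Singer et al. (2016), on multivariate PLS in the separable model. Their bounds are governed by $(\operatorname{tr}V)^2/\operatorname{tr}V^2$. They showed that PLS can be inconsistent when this ratio stays bounded, as it does for a random walk. They restored consistency by whitening with a consistent estimate of $V$, obtained from a time series model. Zhou (2020, Section 4) suggested the same correction for FoFR and identified the obstacle: each subject is seen once, so it is unclear how to recover $V$ without specifying its structure.

Our starting point is that a rough curve contains many near-replicates of the dependence. Let $D$ be a known linear map from curves to vectors of contrasts, such that
$$
\operatorname{tr}\Sigma_D\ge m\|\Sigma_D\|>0,\qquad\Sigma_D=D\Gamma D^*. \tag{4}
$$
For Brownian motion recorded at $M$ equally spaced points, the increments give $m=M$. The usefulness of such contrasts is measured as follows. Let $v_1\ge\dots\ge v_n>0$ be the eigenvalues of $V$, and let $V\wedge\tau$ replace each $v_i$ by $\min(v_i,\tau)$. For $0<m\le n$, let $\tau_m\ge v_n$ be the unique solution of $\sum_i\min(v_i/\tau,1)=m$. Put $\tau_m=v_n$ for $m>n$. Define
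$$
N_m(V)=\frac{\{\operatorname{tr}(V\wedge\tau_m)\}^2}{\operatorname{tr}\{(V\wedge\tau_m)^2\}}. \tag{5}
$$

**Proposition 1.** *For every positive definite $V$, we have $N_1(V)=(\operatorname{tr}V)^2/\operatorname{tr}V^2$ and $\min(n,m)\le N_m(V)\le n$. If $m\le m'$, then $N_m(V)\le N_{m'}(V)\le(m'/m)^2N_m(V)$.*

Thus $N_m(V)$ rises from the classical effective sample size to $n$, and a constant factor in $m$ changes it by at most a constant factor. Under (2)–(4), Theorem 1 bounds the error of a weighted fAPLS estimator as if there were of order $N_m(V)$ independent subjects. Theorem 2 shows that this is minimax optimal over Sobolev classes at finite resolution, when the admissible set of matrices $V$ is closed under rotation and clipping.

**Remark 1.** The form of our weights is not new. Inverses of regularized Gram matrices are used in genetic mixed models (Kang et al., 2010) and with negative controls (Gagnon-Bartsch et al., 2013). Ćevid et al. (2020) clip singular values to reduce confounding. Efron (2009) discusses effective sample sizes for matrix data, and Hornstein et al. (2019) treat unreplicated matrix data under sparsity. Recovering a scale from the increments of one path goes back at least to Baxter (1956). Our contribution is the characterization by (5), with upper and lower bounds, for unstructured $V$.

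Section 2 gives the estimator and the two theorems. Section 3 evaluates the effective sample size in three scenarios, and Section 4 discusses limitations. The conditions and proofs are collected in the Appendix.

## 2 Method

We estimate $V$ from the contrasts, use the estimate to weight the subjects, and run fAPLS on the weighted covariances. There are two tuning parameters, an integer $k<n$ and a stopping level $\lambda>0$.

**Algorithm 1 (weighted fAPLS).**

1. Form $\hat V=[\langle DX_i,DX_{i'}\rangle]_{n\times n}$, with eigenvalues $\hat v_1\ge\dots\ge\hat v_n$.
2. Put $\tilde\tau=\hat v_{k+1}+k^{-1}\sum_{i>k}\hat v_i$. Round it up to a power of two, $\hat\tau$, taking $\hat\tau=1$ if $\tilde\tau=0$. Set $\Omega=(\hat V+\hat\tau I)^{-1}$.
3. With $\hat c=\sum_{i,i'}\Omega_{ii'}\langle X_i,X_{i'}\rangle$, put
$$
\hat\Gamma=\hat c^{-1}\sum_{i,i'}\Omega_{ii'}X_i\otimes X_{i'},\qquad\hat r=\hat c^{-1}\sum_{i,i'}\Omega_{ii'}X_i\otimes Y_{i'}.
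$$
4. For $p=1,2,\dots$, let $\hat\beta_p$ minimize $\langle\beta,\hat\Gamma\beta\rangle-2\langle\beta,\hat r\rangle$ over $\operatorname{span}\{\hat r,\hat\Gamma\hat r,\dots,\hat\Gamma^{p-1}\hat r\}$. Let $\rho_p$ be the coefficient of $\hat r$ in $\hat\beta_p$. Set $\hat\beta_0=0$ and $\rho_0=0$.
5. At the first $p$ with $\rho_p\ge1/\lambda$, choose $\vartheta\in(0,1]$ such that $(1-\vartheta)\rho_{p-1}+\vartheta\rho_p=1/\lambda$, and return $\hat\beta=(1-\vartheta)\hat\beta_{p-1}+\vartheta\hat\beta_p$. If the Krylov subspace stops growing earlier, return the last iterate.

Step 4 is fAPLS applied to $(\hat\Gamma,\hat r)$. The interpolation in Step 5 is taken from Hucker and Reiß (2025).

**Remark 2.** Unknown means are removed by replacing the subjects with $n-1$ orthonormal combinations whose coefficients sum to zero. Conditions (2)–(4) then hold with another positive definite matrix in place of $V$. We estimate the slope only, since a shock shared by all subjects cannot be separated from the intercept.

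### 2.1 Asymptotic properties

Conditions (C1)–(C3) in the Appendix formalize (1)–(4), including the Gaussianity of the predictors. Write $\mathrm{df}(\lambda)=\operatorname{tr}\{\Gamma(\Gamma+\lambda)^{-1}\}$. The quantity $\|\Gamma^{1/2}(\hat\beta-\beta^*)\|_2^2$ is the excess prediction error for a new curve with covariance $\Gamma$.

**Theorem 1.** *Assume (C1)–(C3), and fix the scale of $V$ by $\operatorname{tr}\Gamma=1$. There are $c_0,C>0$, depending only on $c_1$, with the following property. Let $1\le k\le\min(c_0m,n/2)$, let $\lambda,u>0$, and put $N=N_k(V)$. With probability at least*
$$
1-C\big[u^{-1}+m^{-1}+\{1+\mathrm{df}(\lambda)\}N^{-1/2}\big],
$$
*the output of Algorithm 1 satisfies*
$$
\|\Gamma^{1/2}(\hat\beta-\beta^*)\|_2^2+\lambda\|\hat\beta-\beta^*\|_2^2\le C\Big\{\lambda^2\|(\Gamma+\lambda)^{-1/2}\beta^*\|_2^2+u\,\frac{\sigma^2\,\mathrm{df}(\lambda)}{N}\Big\}. \tag{6}
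$$
*For $k=\lfloor\min(c_0m,n/2)\rfloor\ge1$, we have $N\ge N_m(V)/C$.*

The right-hand side of (6) is the familiar bound for $N$ independent subjects. The constants do not depend on $V$, so consistency needs no restriction on it.

**Corollary 1.** *Assume (C1)–(C3) with $\Gamma$, $\beta^*$, $\sigma$ and $c_1$ fixed, and with $\beta^*$ orthogonal to the null space of $\Gamma$. Let $V=V_n$ be arbitrary and $k=\lfloor\min(c_0m,n/2)\rfloor$. If $\lambda\to0$ and $\lambda^2\min(n,m)\to\infty$, then $\|\hat\beta-\beta^*\|_2\to0$ in probability.*

To study optimality, we fix the resolution of the data. Condition (C4) says that the predictors lie in the span of known orthonormal functions $f_1,\dots,f_M$. It also requires, for fixed $\gamma\ge\alpha>1$ and $R>0$, that
$$
\tfrac12\Lambda\preceq\Gamma\preceq2\Lambda,\quad\Lambda=\operatorname{diag}(j^{-\alpha}),\qquad\beta^*=\sum_{j\le M}f_j\otimes b_j,\quad\sum_{j\le M}j^{\gamma-\alpha}\|b_j\|_2^2\le R^2. \tag{7}
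$$
Call a nonempty set $\mathcal V$ of positive definite matrices *closed under rotation and clipping* if it contains $U(V\wedge\tau)U^\top$ for all $V\in\mathcal V$, all $\tau>0$ and all orthogonal $U$.

**Theorem 2.** *Let $\mathcal V$ be closed under rotation and clipping. Put $N=\inf_{V\in\mathcal V}N_M(V)$, and suppose that $N\le M^{\gamma+1}$. Let $\mathcal P$ consist of the laws satisfying (C1), (C2) and (C4) with $V\in\mathcal V$. The constants below depend only on $\alpha,\gamma,R,\sigma,c_1$ and, in (a), on $\epsilon$.*

*(a) For each $\epsilon>0$ there is $C$ such that the following holds when $\min(n,M)\ge C$. Under every law in $\mathcal P$, a weighted fAPLS estimator tuned with $\alpha$, $\gamma$ and $N$ satisfies, with probability at least $1-\epsilon$,*
$$
\|\Gamma^{1/2}(\hat\beta-\beta^*)\|_2^2\le CN^{-\gamma/(\gamma+1)},\qquad\|\hat\beta-\beta^*\|_2^2\le CN^{-(\gamma-\alpha)/(\gamma+1)}.
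$$

*(b) There are $c,M_0>0$ such that the following holds when $\min(n,M)\ge M_0$. For every estimator $\check\beta$, there is a law in $\mathcal P$ under which, with probability at least $c$,*
$$
\|\Gamma^{1/2}(\check\beta-\beta^*)\|_2^2\ge cN^{-\gamma/(\gamma+1)},\qquad\|\check\beta-\beta^*\|_2^2\ge cN^{-(\gamma-\alpha)/(\gamma+1)}.
$$

The estimator in (a) applies Algorithm 1 to linearly smoothed predictors, as specified in the proof. The condition $N\le M^{\gamma+1}$ says that the optimal cut-off $N^{1/(\gamma+1)}$ does not exceed the resolution. For the smallest class containing a given $V$, the infimum equals $N_M(V)$, because clipping never decreases (5). Theorem 2 therefore gives a minimax meaning to $N_M(V)$ for each spectrum satisfying this condition.

## 3 Examples

We evaluate $N$ of Theorem 2 for three classes closed under rotation and clipping. If $M\ge n$, then $N=n$ in each of them, so dependence costs nothing in the rate. We therefore verify the formulas for $M<n$.

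| Dependence between subjects | Order of $N$ |
|---|---|
| Unrestricted | $\min(n,M)$ |
| Independent noise plus $r\ge1$ latent factors | $\min\{n,\ M^2/\min(r,M)\}$ |
| Condition number at most $\kappa$ | $\max\{n/\kappa,\ \min(n,M)\}$ |

The condition $N\le M^{\gamma+1}$ holds automatically in the first two rows.

### 3.1 Unrestricted dependence

Proposition 1 gives $N\ge M$. This value is approached when $M$ eigenvalues equal one and the rest tend to zero. So the number of usable subjects is the number of recorded coefficients per curve. For comparison, the random walk $V_{ii'}=\min(i,i')$ has bounded $N_1(V)$.

This barrier remains if $\Gamma$ is known and the response also has $M$ coefficients. Suppose that the model is separable, with a nonsingular Gaussian law for the $2M$ coefficients, and that $n>2M$. Take $V=U\operatorname{diag}(I_{2M},\epsilon I)U^\top$ with $U$ Haar distributed. The Gram matrix of the data columns is sufficient. It equals $W_1+\epsilon W_2$ for independent Wishart matrices, where $W_1$ has $2M$ degrees of freedom. Since $W_1$ has a density, this law converges to that of $W_1$ in total variation as $\epsilon\to0$. Hence every lower bound based on finitely many hypotheses for $2M$ independent subjects carries over.

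### 3.2 Latent factors

Let $V$ be a positive multiple of $I$ plus a nonnegative matrix of rank at most $r$. We have $N_M(V)=M^2/\sum_i\min(v_i/\tau_M,1)^2$. For $r\le n/2$, the denominator is at most $r+2M^2/n$. For $r>n/2$, the bound $N\ge M$ already has the stated order. Conversely, letting $\min(r,M)$ eigenvalues tend to infinity makes the denominator at least $\min(r,M)$ in the limit. With one factor of unknown strength, the rate for independent subjects is thus attainable exactly when $M$ is at least of order $\sqrt n$.

### 3.3 Bounded condition number

Here $N_M(V)\ge N_1(V)\ge n/\kappa$. Conversely, put $x=\max(n/\kappa,M)$. Let $\lceil x\rceil$ eigenvalues equal $n/x$ and the others equal one. Then $\operatorname{tr}V\ge M\|V\|$, so no clipping occurs and $N_M(V)=N_1(V)\le9x$. When $M\le n/\kappa$ and Theorem 2 applies, no method can therefore improve on the order of the classical effective sample size.

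## 4 Conclusion & discussion

Under (2)–(4) with Gaussian predictors, seeing each subject only once does not prevent a correction for dependence. In the exactly separable case, Lemma A.1 even gives
$$
\mathrm E\big\|V^{-1/2}\hat VV^{-1/2}/\operatorname{tr}\Sigma_D-I\big\|\le4(n/m)^{1/2}+2n/m.
$$
So $V$ is recovered up to scale when $m/n\to\infty$. When $m$ is smaller than $n$, recovery is unnecessary, and (5) measures what can still be gained.

The main restriction is that (2) ties the dependence at fine scales to that at coarse scales. It excludes shared effects much smoother than the individual ones. It also excludes independent measurement errors that dominate the contrasts of strongly dependent curves.

The lower bound in Theorem 2 uses a one-dimensional response and a covariance $\Gamma$ known only through (7). Under a factor structure, a rough response or a known $\Gamma$ might allow faster rates. We also make no optimality claim for classes that are not closed under clipping.

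Finally, the optimal $\lambda$ uses the smoothness indices and a lower bound for $N_m(V)$. The bound $\min(n,m)$ is always available, but a data-driven choice attaining $N_m(V)$ remains open. We have not studied finite-sample performance.

## A Appendix

The conditions are as follows.

- **(C1)** The $X_i$ are centred and jointly Gaussian, $V$ is positive definite, and $\Gamma$ is nonnegative and trace class. For all $g_1,\dots,g_n\in L_2(\mathbb I_X)$, the variance of $\sum_i\langle X_i,g_i\rangle$ lies between $c_1$ and $1$ times $\sum_{i,i'}V_{ii'}\langle g_i,\Gamma g_{i'}\rangle$.
- **(C2)** Model (1) holds, and the errors satisfy (3).
- **(C3)** $D$ is a known bounded linear map into a Euclidean space, and it satisfies (4).
- **(C4)** The $X_i$ lie in the span of known orthonormal functions $f_1,\dots,f_M$, and (7) holds in this basis.

We use four standard facts. Here $Z$ is a matrix and $\xi$ a vector with independent standard normal entries.

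- **(G1)** $\mathrm E\|SZT\|\le\|S\|\|T\|_2+\|S\|_2\|T\|$ for fixed $S$ and $T$ (Halko et al., 2011, Proposition 10.1).
- **(G2)** An $L$-Lipschitz function of $\xi$ exceeds its median by $x$ with probability at most $e^{-x^2/(2L^2)}$.
- **(G3)** $\operatorname{var}f(\xi)\le\mathrm E\|\nabla f(\xi)\|_2^2$ for locally Lipschitz $f$. For (G2) and (G3), see Boucheron et al. (2013).
- **(G4)** If $Z$ is $\nu\times d$ with $\nu\ge d$, its singular values lie within $\sqrt d+x$ of $\sqrt\nu$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

Until the proof of Theorem 2, the constants $c$ and $C$ depend only on $c_1$. The relation $S\asymp T$ means $cT\preceq S\preceq CT$.

**Lemma A.1.** *Let $H$ be a centred Gaussian matrix with $c_1A\otimes K\preceq\operatorname{cov}(H)\preceq A\otimes K$, where $A$ and $K$ are nonnegative and trace class. Then $c_1(\operatorname{tr}K)A\preceq\mathrm EHH^\top\preceq(\operatorname{tr}K)A$ and $\operatorname{var}\|H\|_2^2\le2\operatorname{tr}A^2\operatorname{tr}K^2$. Moreover,*
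$$
\mathrm E\|HH^\top-\mathrm EHH^\top\|\le4(\|A\|\operatorname{tr}A\operatorname{tr}K^2)^{1/2}+2\|K\|\operatorname{tr}A.
$$

*Proof.* The first claim follows by summing over columns. The second follows from $\operatorname{var}\|H\|_2^2=2\operatorname{tr}\{\operatorname{cov}(H)^2\}$.

For the third we use a standard decoupling argument; see van Handel (2017). Let $H'$ be an independent copy of $H$. By Jensen's inequality, the left-hand side is at most $\mathrm E\|HH^\top-H'H'^\top\|$. Rotating the pair $(H,H')$ by $45$ degrees bounds this by $2\mathrm E\|HH'^\top\|$.

The matrix $A^{1/2}ZK^{1/2}$ has the law of $H$ plus an independent centred Gaussian matrix. So Jensen's inequality gives the further bound $2\mathrm E\|A^{1/2}ZKZ'^\top A^{1/2}\|$. Apply (G1) to $Z$ and then to $Z'$. Infinite dimensions are handled by truncation. ∎

For the next two lemmas, assume (C1), (C3) and $1\le k\le\min(c_0m,n/2)$. Rescaling $D$ only moves the geometric grid for $\hat\tau$, and the proofs allow any grid of ratio two. We may therefore take $\operatorname{tr}\Sigma_D=1$, so that $\|\Sigma_D\|\le1/m$ and $\operatorname{tr}\Sigma_D^2\le1/m$.

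Let $G$ be $V^{-1/2}$ times the matrix with rows $DX_i$. Then $\hat V=V^{1/2}GG^\top V^{1/2}$, and $\operatorname{cov}(G)$ lies between $c_1I\otimes\Sigma_D$ and $I\otimes\Sigma_D$. Define
$$
A_\tau=V(V+\tau)^{-1},\qquad S_\tau=(V+\tau)^{-1/2}(\hat V+\tau)(V+\tau)^{-1/2}=A_\tau^{1/2}GG^\top A_\tau^{1/2}+I-A_\tau,
$$
$$
\tau_*=v_{k+1}+k^{-1}\sum_{i>k}v_i,\qquad\tau_0=c_1^2\tau_*/64.
$$

**Lemma A.2.** *We have $\operatorname{tr}A_{\tau_*}\le2k$ and $(\operatorname{tr}A_{\tau_*})^2/\operatorname{tr}A_{\tau_*}^2\ge N_k(V)/16$. If $c_0$ is small enough, there is an event $\mathcal E$, determined by the predictors and of probability at least $1-C/m$, on which*
$$
\tau_0\le\hat\tau\le12\tau_*,\qquad(c_1/2)I\preceq S_\tau\preceq2I\ \text{ for all }\tau\ge\tau_0.
$$

*Proof.* Put $x=\sum_i\min(v_i/\tau_*,1)$. Splitting the sum at $k$ gives $x\le2k$. One of the two terms defining $\tau_*$ is at least $\tau_*/2$, and in either case $x\ge k/2$. The eigenvalues of $A_{\tau_*}$ lie between one half and one times the summands of $x$. The first two claims follow, using $N_x(V)\ge N_k(V)/4$ from Proposition 1.

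Next, $\operatorname{tr}A_{\tau_0}\le128k/c_1^2$. By Lemma A.1, we have $c_1I\preceq\mathrm ES_{\tau_0}\preceq I$, and for small $c_0$ also $\mathrm E\|S_{\tau_0}-\mathrm ES_{\tau_0}\|\le c_1/20$. By Markov's inequality, the medians of the extreme eigenvalues of $S_{\tau_0}$ lie in $[0.8c_1,1.2]$.

The square roots of these eigenvalues are $1$-Lipschitz in $G$, and $\operatorname{cov}(G)\preceq I/m$. Hence (G2) gives, with probability at least $1-2e^{-cm}$,
$$
(c_1/2)(V+\tau_0)\preceq\hat V+\tau_0\preceq2(V+\tau_0). \tag{8}
$$
Adding multiples of $I$ extends (8) to all $\tau\ge\tau_0$.

Let $\Pi$ project onto the eigenvectors of $V$ with indices $k+1,\dots,n$. Lemma A.1 and Chebyshev's inequality give, with probability at least $1-C/m$,
$$
(c_1/2)\sum_{i>k}v_i\le\operatorname{tr}(\Pi\hat V)\le2\sum_{i>k}v_i. \tag{9}
$$
Let $\mathcal E$ be the event that (8) and (9) hold. On it, $\hat v_{k+1}\le4\tau_*$ and $\sum_{i>k}\hat v_i\le\operatorname{tr}(\Pi\hat V)\le2k\tau_*$. Thus $\tilde\tau\le6\tau_*$.

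For the lower bound on $\tilde\tau$ there are two cases. If $v_{k+1}\ge c_1\tau_*/16$, then (8) gives $\hat v_{k+1}\ge c_1v_{k+1}/2-\tau_0\ge\tau_0$. Otherwise $\sum_{i>k}v_i\ge15k\tau_*/16$. Interlacing, (8) and (9) then give
$$
\sum_{i>k}\hat v_i\ge\operatorname{tr}(\Pi\hat V)-k\|\Pi\hat V\Pi\|\ge\frac{15c_1}{32}k\tau_*-2k\Big(\frac{c_1\tau_*}{16}+\tau_0\Big)\ge k\tau_0.
$$
So $\tilde\tau\ge\tau_0$ in both cases. Rounding costs at most a factor of two. ∎

The weights are computed from the same curves that enter the regression. The next lemma controls the resulting dependence. Put
$$
B_\tau=V^{1/2}(\hat V+\tau)^{-1}V^{1/2}=(GG^\top+\tau V^{-1})^{-1}=A_\tau^{1/2}S_\tau^{-1}A_\tau^{1/2}.
$$

**Lemma A.3.** *Let $z\in\mathbb R^n$ be centred and jointly Gaussian with $G$, with $\operatorname{cov}(z)\preceq I$. Then*
$$
\mathrm E\big(1_{\mathcal E}\|B_{\hat\tau}z\|_2^2\big)\le C\operatorname{tr}A_{\tau_*}^2.
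$$

*Proof.* On $\mathcal E$, the value $\hat\tau$ belongs to a fixed set of at most $C$ grid points in $[\tau_0,12\tau_*]$. It suffices to treat one such point $\tau$. Write $A=A_\tau$ and $B=B_\tau$, and note that $A\asymp A_{\tau_*}$ and $\operatorname{tr}A\le Cm$.

Let $\chi=\chi(G)\in[0,1]$ be a $C$-Lipschitz function of $\lambda_{\min}(S_\tau)^{1/2}$. Choose it to equal one when $S_\tau\succeq c_1I/2$, and to vanish when $\lambda_{\min}(S_\tau)\le c_1/4$. Then $\chi=1$ on $\mathcal E$, and $B\preceq CA$ on the support of $\chi$.

The vector $F=\chi Bz$ is odd in $(z,G)$, so it has mean zero. The joint covariance of $(z,G)$ is at most $2\operatorname{diag}(I,I/m)$. Applying (G3) to each coordinate of $F$ gives
$$
\mathrm E\|F\|_2^2\le2\mathrm E\|\partial_zF\|_2^2+\frac2m\mathrm E\|\partial_GF\|_2^2. \tag{10}
$$
The first term is at most $C\operatorname{tr}A^2$, because $\partial_zF=\chi B$.

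For the second term, work on the support of $\chi$. Put $q=(z^\top Az)^{1/2}$ and $w=\|A\|_2+\|AG\|_2$. From $GG^\top\preceq B^{-1}$ and $B\preceq CA\preceq CI$ we get
$$
\|G^\top BG\|\le1,\qquad\|BG\|\le C,\qquad\|G^\top Bz\|_2+\|Bz\|_2\le Cq.
$$
The resolvent identity $B=A+AB-AGG^\top B$ then yields
$$
\|BG\|_2\le Cw,\qquad\|Bz\|_2\le\|Az\|_2+Cwq.
$$
The derivative of $Bz$ in a direction $\Delta$ for $G$ is $-B(\Delta G^\top+G\Delta^\top)Bz$. Therefore
$$
\|\partial_GF\|_2\le\|B\|_2\|G^\top Bz\|_2+\|BG\|_2\|Bz\|_2+C\|Bz\|_2\le C(\|Az\|_2+wq).
$$
Gaussian moment bounds give $\mathrm Ew^4\le C(\operatorname{tr}A^2)^2$ and $\mathrm Eq^4\le3(\operatorname{tr}A)^2$. By the Cauchy–Schwarz inequality, $\mathrm E\|\partial_GF\|_2^2\le C(1+\operatorname{tr}A)\operatorname{tr}A^2$. Substitute this into (10). ∎

The last lemma is deterministic. Its proof adapts the argument of Nemirovskii (1986), as developed by Hucker and Reiß (2025) and Hucker et al. (2025).

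**Lemma A.4.** *Put $\zeta=\hat r-\hat\Gamma\beta^*$, $e=\|(\hat\Gamma+\lambda)^{-1/2}\zeta\|_2$ and $b=\lambda\|(\hat\Gamma+\lambda)^{-1/2}\beta^*\|_2$. Then*
$$
\|(\hat\Gamma+\lambda)^{1/2}(\hat\beta-\beta^*)\|_2^2\le20e^2+12b^2.
$$

*Proof.* Both $\hat r$ and $\zeta$ lie in the range of the finite-rank operator $\hat\Gamma$. Put $y=\hat\Gamma^{-1/2}\hat r=\theta+\xi$, where $\theta=\hat\Gamma^{1/2}\beta^*$ and $\xi=\hat\Gamma^{-1/2}\zeta$. Let $\mu$ be the spectral measure of $y$ for $\hat\Gamma$.

We have $\hat\Gamma^{1/2}\hat\beta_p=\{I-Q_p(\hat\Gamma)\}y$, where $Q_p$ minimizes $\int Q^2\mathrm d\mu$ subject to $\deg Q\le p$ and $Q(0)=1$. Thus $Q_p$ is the $p$th orthogonal polynomial for $x\,\mathrm d\mu(x)$, and $\rho_p=-Q_p'(0)$.

Suppose that the stopping level is reached, and put $Q=(1-\vartheta)Q_{p-1}+\vartheta Q_p$. By interlacing, $Q$ has $p$ positive zeros $x_1\le\dots\le x_p$. Their reciprocals sum to $1/\lambda$. Hence $x_1\ge\lambda$, and on $[0,x_1]$,
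$$
0\le Q(x)\le\exp(-x/\lambda),\qquad0\le1-Q(x)\le\min(1,x/\lambda). \tag{11}
$$

Write $Q=(1-x/x_1)T$. The leading coefficients of $T$ and $Q_{p-1}$ have the same sign, so orthogonality gives $\int xQT\,\mathrm d\mu\ge0$. For $x>x_1$ we have $Q^2\le-xQT/x_1$. For $x\le x_1$ we have $xQT/x_1=Q(T-Q)\le Q(1-Q)$. Therefore
$$
\int_{x>x_1}Q^2\,\mathrm d\mu\le\int_{x\le x_1}Q(1-Q)\,\mathrm d\mu. \tag{12}
$$

The error $\hat\Gamma^{1/2}(\hat\beta-\beta^*)$ equals $\xi-Q(\hat\Gamma)y$, and also $\{I-Q(\hat\Gamma)\}\xi-Q(\hat\Gamma)\theta$. Use the first form above $x_1$ and the second below. Then (11) and (12) give
$$
\|\hat\Gamma^{1/2}(\hat\beta-\beta^*)\|_2^2\le4\langle\xi,\min(1,\hat\Gamma/\lambda)\xi\rangle+4\langle\theta,\exp(-\hat\Gamma/\lambda)\theta\rangle\le8e^2+4b^2.
$$
The last step uses $\min(1,x)\le2x/(1+x)$ and $x(1+x)\exp(-x)\le1$.

On the spectral subspace for $[0,\lambda]$, the error $\hat\beta-\beta^*$ equals $h(\hat\Gamma)\zeta-Q(\hat\Gamma)\beta^*$, where $h(x)=\{1-Q(x)\}/x\in[0,1/\lambda]$. This part contributes at most $4e^2+4b^2$ to $\lambda\|\hat\beta-\beta^*\|_2^2$. The remaining part contributes at most $8e^2+4b^2$. Adding the three bounds proves the claim.

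If the stopping level is not reached, the last polynomial vanishes at all atoms of $\mu$, and these all exceed $\lambda$. The error is then $-\beta^*$ on the subspace for $[0,\lambda]$ and $\hat\Gamma^{-1}\zeta$ on its complement. This gives the bound $4e^2+4b^2$. ∎

**Proof of Proposition 1.** We have $\tau_1=\operatorname{tr}V$, which gives the formula for $N_1$. For $m\le n$,
$$
N_m(V)=m^2\Big/\sum_i\min(v_i/\tau_m,1)^2.
$$
The denominator is at most $m$, at least $m^2/n$, and nondecreasing in $m$. This proves all claims except that $N_m$ is nondecreasing.

For that claim, put $s_l(\tau)=\sum_i\min(v_i,\tau)^l$. Between eigenvalues, the derivative of $\log(s_1^2/s_2)$ is $2\#\{i:v_i>\tau\}(1/s_1-\tau/s_2)$. It is nonpositive because $s_2\le\tau s_1$. Since $\tau_m$ is nonincreasing in $m$, the claim follows. ∎

**Proof of Theorem 1.** Write $A=A_{\tau_*}$. On $\mathcal E$ we have $\Omega\asymp(V+\tau_*)^{-1}$. Put
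$$
\Gamma_0=(\operatorname{tr}A)^{-1}\sum_{i,i'}\{(V+\tau_*)^{-1}\}_{ii'}\,X_i\otimes X_{i'}.
$$
Then $(\Gamma+\lambda)^{-1/2}\Gamma_0(\Gamma+\lambda)^{-1/2}=HH^\top$, where $H$ satisfies Lemma A.1 with factors $\Gamma(\Gamma+\lambda)^{-1}$ and $A/\operatorname{tr}A$. By Lemma A.2, the second factor has squared Frobenius norm at most $16/N$, and hence operator norm at most $4N^{-1/2}$. So
$$
\mathrm E\|HH^\top-\mathrm EHH^\top\|\le C\{1+\mathrm{df}(\lambda)\}N^{-1/2}.
$$
Likewise, $\operatorname{tr}\Gamma_0$ has mean in $[c_1,1]$ and variance at most $32/N$.

Markov's and Chebyshev's inequalities now give $\Gamma_0+\lambda\asymp\Gamma+\lambda$ and $\operatorname{tr}\Gamma_0\asymp1$, except with probability $C\{1+\mathrm{df}(\lambda)\}N^{-1/2}$. On the intersection of this event with $\mathcal E$,
$$
\hat c\asymp\operatorname{tr}A,\qquad\hat\Gamma+\lambda\asymp\Gamma+\lambda. \tag{13}
$$

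Let $(\lambda_j,\phi_j)$ be the eigenpairs of $\Gamma$ with $\lambda_j>0$. The $X_i$ lie almost surely in the closed span of the $\phi_j$. Put $z_j=\lambda_j^{-1/2}V^{-1/2}(\langle X_i,\phi_j\rangle)_{i\le n}$, so that $\operatorname{cov}(z_j)\preceq I$. Since $\hat c\zeta=\sum_{i,i'}\Omega_{ii'}X_i\otimes\varepsilon_{i'}$, condition (3) gives
$$
\mathrm E\big\{\|(\Gamma+\lambda)^{-1/2}\hat c\zeta\|_2^2\ \big|\ X_1,\dots,X_n\big\}\le\sigma^2\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\|B_{\hat\tau}z_j\|_2^2.
$$
By Lemma A.3, the expectation of the right-hand side on $\mathcal E$ is at most $C\sigma^2\mathrm{df}(\lambda)\operatorname{tr}A^2$. Markov's inequality, (13) and Lemma A.2 show that $e^2\le Cu\sigma^2\mathrm{df}(\lambda)/N$, outside a further event of probability $1/u$. Lemma A.4 and (13) give (6).

For the last claim, either $k\ge c_0m/2$ and Proposition 1 applies, or $k=\lfloor n/2\rfloor$ and $N\ge k\ge n/3$. ∎

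**Proof of Corollary 1.** Normalize $\operatorname{tr}\Gamma=1$. Then $\mathrm{df}(\lambda)\le1/\lambda$, and $N\ge c\min(n,m)$. Also $\lambda\|(\Gamma+\lambda)^{-1/2}\beta^*\|_2^2\to0$ by dominated convergence. Divide (6) by $\lambda$ and let $u\to\infty$ slowly. ∎

**Proof of Theorem 2(a).** Put $L=\operatorname{diag}(j^{-(\gamma-\alpha)/2})$. Model (1) is a regression on $LX_i$ with slope $w=L^{-1}\beta^*$, and $\|w\|_2\le R$. Its covariance factor $\Gamma'=L\Gamma L$ is comparable to $\operatorname{diag}(j^{-\gamma})$. The trace of $\Gamma'$ lies between two constants, so normalizing it changes only constants.

Use the contrasts $\Lambda^{-1/2}X_i$, which are known linear functions of $LX_i$. By (7), they satisfy (4) with $m=M/4$. Run Algorithm 1 with $k=\lfloor\min(c_0M/4,n/2)\rfloor$ and $\lambda=N^{-\gamma/(\gamma+1)}$. Call the output $\hat w$, and return $\hat\beta=L\hat w$.

We have $N_k(V)\ge cN$ and $\mathrm{df}(\lambda)\le CN^{1/(\gamma+1)}=o(N^{1/2})$. Theorem 1 gives $\|(\Gamma'+\lambda)^{1/2}(\hat w-w)\|_2^2\le C\lambda$ with probability at least $1-\epsilon$. This is the prediction bound. The estimation bound follows from $j^{-(\gamma-\alpha)}\le\lambda^{-\alpha/\gamma}(j^{-\gamma}+\lambda)$. ∎

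**Proof of Theorem 2(b).** We put a prior on $V$, $\Gamma$ and $\beta^*$. We then construct a transformation of the latent variables that preserves the data, moves one slope coefficient by an amount of order $N^{-1/2}$, and changes the density by a bounded factor.

*Step 1: the spectrum.* Choose $V\in\mathcal V$ with $N_M(V)\le2N$. Let $C_0$ be a large absolute constant.

- If $n\ge C_0M$, put $d=M$ and $\bar V=V\wedge\tau_{C_0M}$.
- Otherwise put $d=\lfloor n/C_0\rfloor$ and $\bar V=v_nI$.

In the second case, give coordinates $j>d$ zero slope and make them independent of all others, with variances $j^{-\alpha}v_n$. They carry no information and can be discarded.

In both cases $\bar V\in\mathcal V$. Rescale the data by a known constant so that $\operatorname{tr}\bar V=1$, and put $N_*=1/\operatorname{tr}\bar V^2$. By Proposition 1,
$$
\|\bar V\|\le(C_0d)^{-1},\qquad N\le N_*\le2C_0^2N. \tag{14}
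$$

*Step 2: the prior.* Let the following be independent.

- $U$ is Haar distributed on the $n\times n$ orthogonal group.
- $T=(TT^\top)^{1/2}H_0$ is $d\times d$. Here $\nu TT^\top$ is standard Wishart with $\nu=100d$ degrees of freedom, and $H_0$ is independent and Haar distributed.
- $\theta\in\mathbb R^d$ has independent coordinates, uniform on $[-h,h]$ for $J<j\le2J$, and zero otherwise.

Take $h=C_2\sigma N_*^{-1/2}$, with an absolute constant $C_2$ fixed in Step 5, and $J=\lfloor c_2N^{1/(\gamma+1)}\rfloor$. For small $c_2$ and large $M_0$, we have $2\le2J\le d$ and $J(2J)^\gamma h^2\le R^2$.

Fix a unit function $\psi\in L_2(\mathbb I_Y)$. Let $Z$, of size $n\times d$, and $\eta\in\mathbb R^n$ be standard Gaussian, independent of each other and of the above. Let the predictor coefficients be $U\bar V^{1/2}ZT\Lambda^{1/2}$, with $\Lambda$ restricted to $d$ coordinates. Let the responses be $y_i\psi$, where
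$$
y=U\bar V^{1/2}(ZT\theta+\sigma\eta).
$$
Given $(U,T,\theta)$, this is a separable model with between-subject matrix $U\bar VU^\top$, with $\Gamma=\Lambda^{1/2}T^\top T\Lambda^{1/2}$, and with $b_j=j^{\alpha/2}\theta_j\psi$. It belongs to $\mathcal P$ when the spectrum of $TT^\top$ lies in $[1/2,2]$. By (G4), this fails with probability at most $2e^{-d}$.

*Step 3: what the data reveal.* Put
$$
W=Z^\top\bar VZ,\qquad g=W^{-1/2}Z^\top\bar V\eta,
$$
and let $W^{1/2}T=P^{1/2}H$ be the polar decomposition. Given $(Z,\eta)$, the matrix $\nu P$ is Wishart with scale $W$, and $H$ is Haar distributed and independent of $P$.

Because $U$ is Haar distributed, the conditional law of the data given $(Z,\eta,T,\theta)$ depends only on the Gram matrix of the columns of $\bar V^{1/2}[ZT,\ ZT\theta+\sigma\eta]$. The predictor block, the least squares coefficient and the residual sum of squares are
$$
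H^\top PH,\qquad\theta+\sigma H^\top P^{-1/2}g,\qquad\sigma^2(\eta^\top\bar V\eta-\|g\|_2^2). \tag{15}
$$
These determine the Gram matrix. So every estimator is a randomized function of (15).

Use as reference measure the product of the Gaussian laws of $Z$ and $\eta$, Lebesgue measure for $P$, Haar measure for $H$, and Lebesgue measure for the free coordinates of $\theta$. The density of $(Z,\eta,P,H,\theta)$ is then
$$
\pi\ \propto\ (\det P)^{(\nu-d-1)/2}(\det W)^{-\nu/2}\exp\{-\tfrac\nu2\operatorname{tr}(W^{-1}P)\}\ 1(\|\theta\|_\infty\le h). \tag{16}
$$

*Step 4: an involution.* Fix $j$ with $J<j\le2J$, and let $e_j$ be the $j$th coordinate vector. Put
$$
\ell=\|P^{1/2}He_j\|_2,\qquad a=P^{1/2}He_j/\ell,\qquad\bar g=g/\|g\|_2,\qquad\omega=\langle\bar g,a\rangle.
$$
Let $R_a$ be the reflection sending $a$ to $-a$. Let $R_\perp$ be the reflection along $a-\omega\bar g$, which fixes $g$. Their product $O=R_aR_\perp$ is the rotation in the plane of $a$ and $g$ that sends $g$ to $g'=g-2\langle g,a\rangle a$. With $\Pi$ the projection onto this plane,
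$$
O=I+2\omega(\bar ga^\top-a\bar g^\top)-2\omega^2\Pi. \tag{17}
$$
Define $\Psi_j$, outside a null set, by leaving $\eta$, $P$ and $H$ unchanged and mapping
$$
Z\mapsto ZO^\top,\qquad\theta\mapsto\theta'=\theta+2\sigma\ell^{-1}\langle g,a\rangle e_j.
$$
It sends $W$ to $OWO^\top$ and $g$ to $g'$. The rotation constructed from $g'$ is $O^\top$, so $\Psi_j$ is an involution. It preserves (15), because $\|g'\|_2=\|g\|_2$ and $\sigma H^\top P^{-1/2}(g-g')=\theta'-\theta$.

It also preserves the reference measure. To see this, fix $\eta$, $P$ and $H$. The Gaussian law of $Z$ is invariant under right multiplication by orthogonal matrices, and $g$ is equivariant. Hence the conditional law of $Z$ given $g$ is invariant under every orthogonal map fixing $g$. So $Z\mapsto ZR_\perp$ preserves the law of $Z$, and so does the subsequent multiplication by the fixed matrix $R_a$. Finally, $\theta$ is translated by a function of the other variables.

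*Step 5: the change of density.* Constants in this step are absolute. By Lemma A.1 and (14), $\mathrm E\|W-I\|\le4C_0^{-1/2}+2/C_0$. For large $C_0$ and $d$, the spectra of $W$ and $TT^\top$ therefore lie in $[1/2,2]$ with probability at least $0.98$. On this event, the spectrum of $P$ lies in $[1/4,4]$, and $\ell\in[1/2,2]$.

Given $\eta$, the variable $\|Z^\top\bar V\eta\|_2^2$ is $\eta^\top\bar V^2\eta$ times a $\chi^2_d$ variable. The first factor has mean $1/N_*$. It is below $\epsilon/N_*$ with probability at most $2\sqrt\epsilon$, by Chernoff's bound and the inequality $\mathrm E\exp(-x\eta^\top\bar V^2\eta)\le(1+2x/N_*)^{-1/2}$. Thus, outside a further event of probability $0.02$,
$$
cd/N_*\le\|g\|_2^2\le Cd/N_*.
$$

Put $K=W^{-1}P-PW^{-1}$. Given $(Z,\eta,P)$, the vector $He_j$ is uniform on the unit sphere. The quantities $\ell\omega$ and $\ell a^\top K\bar g$ are its inner products with $P^{1/2}\bar g$ and $P^{1/2}K\bar g$. So, outside a further event of probability $0.02$,
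$$
cd^{-1/2}\le|\omega|\le Cd^{-1/2},\qquad|a^\top K\bar g|\le Cd^{-1/2}.
$$

By (17), the trace $\operatorname{tr}\{(OW^{-1}O^\top-W^{-1})P\}$ equals $4\omega\,a^\top K\bar g$ plus the trace of a matrix of bounded rank and norm at most $C\omega^2$. It is therefore at most $C/d$ in absolute value. Since $\nu=100d$, the exponent in (16) changes by at most $C$. The determinants do not change.

On the same event, $|\theta_j'-\theta_j|=2\sigma|\omega|\|g\|_2/\ell$ lies between two constant multiples of $\sigma N_*^{-1/2}$. Choose $C_2$ so that this shift is at most $h/10$. Require also $|\theta_j|\le0.9h$, which fails with probability $0.1$. We obtain an event $E_j$ of probability at least $1/2$ on which
$$
\pi\circ\Psi_j\ge c_3\pi,\qquad|\theta_j'-\theta_j|\ge2\delta,\qquad\delta=c_4\sigma N_*^{-1/2}. \tag{18}
$$

*Step 6: conclusion.* Put $\check\theta_j=j^{-\alpha/2}\langle\check\beta,f_j\otimes\psi\rangle$ and $F_j=\{|\check\theta_j-\theta_j|\ge\delta\}$. Condition on the randomization of the estimator. Since $\Psi_j$ preserves $\check\theta_j$, (18) shows that it maps $E_j\setminus F_j$ into $F_j$. Hence
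$$
\Pr(F_j)\ge c_3\Pr(E_j\setminus F_j)\ge c_3\{1/2-\Pr(F_j)\}.
$$
So $\Pr(F_j)\ge c_5$ for an absolute constant $c_5>0$. It follows that at least $c_5J/2$ of the $J$ events $F_j$ occur with probability at least $c_5/2$.

For large $M_0$ we have $2e^{-d}\le c_5/4$. Therefore some value of $(U,T,\theta)$ defines a law in $\mathcal P$ under which this happens with probability at least $c_5/4$. When it does, (7) gives
$$
\|\Gamma^{1/2}(\check\beta-\beta^*)\|_2^2\ge c_5J\delta^2/4,\qquad\|\check\beta-\beta^*\|_2^2\ge c_5J^{\alpha+1}\delta^2/2.
$$
By (14) and the choice of $J$, these have the stated orders. ∎
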